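# Robust k-means: What Coordinate Descent Remembers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust k-means gives each observation a penalized outlier vector. Its statistical theory concerns a minimizer of the objective, whereas in practice one runs coordinate descent. We ask whether the two agree for k ≥ 2 clusters, and find that in general they do not. For a continuous, sufficiently decaying density in dimension p ≥ 2, and a start near a nondegenerate population minimizer, the fully iterated algorithm retains, to first order, an explicit linear image of its initial error. The matrix of this map vanishes for hard thresholding. For every other proximal map there are Gaussian mixtures on which it has eigenvalues arbitrarily close to one, and on which the algorithm is inconsistent from fixed starts arbitrarily close to the optimum. We also treat arbitrary starts at the population level, for two clusters, a positive density, p ≥ 3 and Huber-type losses. Apart from degenerate runs, the algorithm can converge to a stationary point only if it starts with that point's partition. Assigning labels to the raw observations removes the local defect.

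## 1 Introduction

Given $x_1,\dots,x_n\in\mathbb R^p$ and a penalty $f$, robust k-means solves

$$\min_{c_1,\dots,c_k}\ \frac1n\sum_{i=1}^n\ \min_{1\le l\le k}\ \min_{o_i}\Big\{\tfrac12|x_i-c_l-o_i|^2+f(|o_i|)\Big\}.\tag{RKM}$$

It was proposed in [1, 11] and adapts a method of outlier detection in regression [9]. Georgogiannis [2] studied the breakdown point and the consistency of its global minimizer. The algorithms in [1, 2, 11] alternate between updating the $o_i$ and applying k-means updates to the cleaned points $x_i-o_i$.

Less is known about what these algorithms return. Convergence to a coordinate-wise minimum, with labels and outlier vectors as separate blocks, is proved in [1]. Appendix A.9 of [2] exhibits a non-stationary limit for one center and hard thresholding, with an observation exactly at the threshold. It traces this to the discontinuity of the proximal map, and the failure disappears when Tukey's continuous map is used.

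We ask: *for which penalties does coordinate descent compute the estimator whose consistency has been proved?* With several centers a different obstacle appears. Cleaning pulls an observation toward its current center before its label is reconsidered, so a wrong label protects itself. Our contributions are the following.

- Near a nondegenerate minimizer, we determine the output to first order, for any order of the updates (Theorem 1). It equals $\hat C_n+M(C^0-\hat C_n)$, where $C^0$ is the start, $\hat C_n$ is the empirical minimizer, and $M$ is explicit.
- Hard thresholding is the only proximal map for which $M$ always vanishes (Theorem 2). In this respect the comparison suggested by the one-center examples of [2] is reversed.
- For two clusters, $p\ge3$, a positive density and a convex Lipschitz loss, a regular population run cannot converge to a stationary point with a new partition (Theorem 3).

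Lloyd's algorithm corrects a rough initial partition of a separated mixture [7], and so does a robust variant based on medians [4]. Lederman et al. [6] show that Lloyd's algorithm stalls when dimension and noise are large. The effect studied here persists in fixed dimension with infinitely many observations.

The closest statistical precedent is that one reweighting step inherits the rate of its initial estimator [3]. For the Huber-skip estimator, iteration removes this dependence [5], whereas here it survives any number of iterations. Our expansion of the risk, and the use of integrals over Voronoi faces, follow Pollard [8]. Proofs are in the Appendix.

## 2 Preliminaries and the algorithm

Throughout, $f:[0,\infty)\to[0,\infty)$ is lower semicontinuous and nondecreasing, and vanishes only at $0$. Its Moreau envelope is
$$\phi(r)=\min_{s\ge0}\{\tfrac12(r-s)^2+f(s)\},$$
and the proximal map $P(r)$ is the smallest minimizer. The map $P$ is nondecreasing, with $0\le P(r)\le r$. Put
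$$\psi(r)=r-P(r),\qquad w(r)=\psi(r)/r,\qquad \Psi(x)=w(|x|)\,x,\qquad \tau=\sup\{r:P(r)=0\},$$
with $w(0)=1$. Then $\phi(r)=\int_0^r\psi>0$ for $r>0$, and $\psi$ has at most countably many discontinuities. Also $w=1$ on $[0,\tau)$ and $0\le w<1$ on $(\tau,\infty)$.

*Hard thresholding* is the case $w=0$ on $(\tau,\infty)$. Soft thresholding gives Huber's loss, with $\psi(r)=\min\{r,\tau\}$.

For $C=(c_1,\dots,c_k)\in\mathbb R^{kp}$, let $v_C(x)$ be the smallest index of a center nearest to $x$. Let $\nu$ be the population law $\mu$ or the empirical law $\mu_n$. The risk, and the *residual* of a labeling $\ell$, are
$$R_\nu(C)=\int\min_l\phi(|x-c_l|)\,d\nu,\qquad G_\nu(C,\ell)=\Big(\int_{\{\ell=l\}}\Psi(x-c_l)\,d\nu\Big)_{l\le k}.$$
We write $R,G$ for $\nu=\mu$ and $R_n,G_n$ for $\nu=\mu_n$.

In terms of the cleaned points $y(x)=x-o(x)$, coordinate descent decreases
$$Q(C,\ell,y)=\int\Big[\tfrac12|y(x)-c_{\ell(x)}|^2+f(|x-y(x)|)\Big]d\nu$$
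by the following moves.

1. **Clean.** Set $y(x)=c_{\ell(x)}+\Psi(x-c_{\ell(x)})$. This minimizes $Q$ over $y$ [2, Corollary 1]. We call the positions of the centers at the latest cleaning the *anchors*.
2. **Average.** Move the center of each nonempty cluster to the mean of its cleaned points.
3. **Relabel.** Set $\ell(x)=v_C(y(x))$.
4. **Solve.** Replace $C$ by a global solution of quadratic k-means for the cleaned points, numbered to be closest to the old $C$, and relabel.

A *run* starts from centers $C^0$, the labels $v_{C^0}$ and a cleaning, and continues with moves in any order. The last two moves are *label moves*. The scheme of [2, 11] alternates cleaning with solving, or with Lloyd iterations in place of solving. The order in [1] is average, clean, relabel. Since $R_\nu(C)=\min_{\ell,y}Q$, every run satisfies
$$R_\nu(C^t)\le R_\nu(C^0).\tag{1}$$

Fix positive tolerances $\zeta_n=o(n^{-1/2})$. An *output* $C^{\rm out}$ is the set of centers just after any label move at which $|G_n(C,\ell)|\le\zeta_n$. Cleaning followed by averaging or solving lowers $Q$ by at least $|G_n|^2/2$. Hence in the scheme of [2, 11] all sufficiently late rounds end in outputs.

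**Example 1.** Take Huber's loss with $\tau=1$, the data $\{0,1,2,10,13,14\}$ and $C^0=(10,13)$. Cleaned points stay within distance $1$ of their anchors, and no label ever changes. The centers converge to $(1.5,13.5)$, with the observation $10$ still in the first cluster. There $\nabla R_n=(1/6,1/6)\neq0$, although $P$ is continuous.

## 3 The output near a minimizer

**Assumption 1.** Let $p,k\ge2$.

- (i) The sample is i.i.d. from a continuous density $q(x)=O(|x|^{-p-3})$.
- (ii) $C^*$ has distinct centers, $R$ is $C^2$ near $C^*$, $\nabla R(C^*)=0$, and $H=\nabla^2R(C^*)$ is positive definite.
- (iii) If solving is used, $C^*$ is the only global minimizer of $R$, up to numbering.

Let $\hat C_n$ minimize $R_n$ over a small fixed ball around $C^*$. Put
$$r(x)=\min_l|x-c_l^*|,\qquad D^C_{lm}(x)=|x-c_m|^2-|x-c_l|^2 .$$
Choose $K_0$ so that $|D^C_{lm}(x)-D^{C^*}_{lm}(x)|\le K_0\varepsilon(1+|x|)$ whenever $|C-C^*|\le\varepsilon\le1$. Define
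$$S_\varepsilon=\bigcup_{l\ne m}\{x:|D^{C^*}_{lm}(x)|\le K_0\varepsilon(1+|x|)\},\qquad E_\eta=\{x:|r(x)-\tau|\le\eta\ \text{ or }\ |x|\ge1/\eta\}.$$

The next lemma splits each cluster boundary in two. The part within distance $\tau$ of the centers follows them, and the rest stays where it started.

**Lemma 1.** *There are $\varepsilon_0>0$ and, for each $\eta\in(0,1)$, a number $\varepsilon_\eta\in(0,\varepsilon_0]$ with the following property. Suppose a run stays within $\varepsilon$ of $C^*$ up to time $t$.*

- *(a) If $\varepsilon\le\varepsilon_0$ and $x\notin S_\varepsilon$, then $\ell^s(x)=v_{C^s}(x)=v_{C^*}(x)$ for all $s\le t$.*
- *(b) If $\varepsilon\le\varepsilon_\eta$, $x\notin E_\eta$ and $r(x)>\tau$, then $\ell^t(x)=v_{C^0}(x)$.*
- *(c) If $\varepsilon\le\varepsilon_\eta$, $x\notin E_\eta$ and $r(x)<\tau$, then $y^t(x)=x$.*

Let $F_{lm}$ be the common face of the Voronoi cells $l$ and $m$ of $C^*$. For $h\in\mathbb R^{kp}$ put $L_{lm}(x;h)=(x-c_l^*)\cdot h_l-(x-c_m^*)\cdot h_m$. Define a symmetric matrix $B$ and the *memory matrix* $M$ by
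$$h^\top Bh=\sum_{l<m}\frac1{|c_l^*-c_m^*|}\int_{F_{lm}\cap\{r>\tau\}}w(r(x))\,L_{lm}(x;h)^2\,q(x)\,d\sigma(x),\qquad M=(H+B)^{-1}B,\tag{2}$$
where $\sigma$ is surface measure. Since $B$ is positive semidefinite, the eigenvalues of $M$ lie in $[0,1)$.

**Theorem 1.** *Under Assumption 1, write*
$$C^{\rm out}=\hat C_n+M(C^0-\hat C_n)+\mathcal E_n .$$
*The following bounds hold uniformly over runs and their outputs. The start may depend on the data.*

- *(a) For every $\kappa>0$ there is $\varepsilon>0$ such that $|\mathcal E_n|\le\kappa|C^0-C^*|+O_P(n^{-1/2})$, uniformly over $|C^0-C^*|\le\varepsilon$.*
- *(b) If $C^0\to C^*$ in probability, then $\mathcal E_n=o_P(|C^0-C^*|+n^{-1/2})$.*

**Corollary 1.** *Let Assumption 1 hold.*

- *(a) Suppose $Mh\ne0$ and $C^0=C^*+sh$, with $s>0$ small and fixed. With probability tending to one, every output satisfies $|C^{\rm out}-C^*|\ge s|Mh|/2$, and the Clarke subdifferential of $R_n$ at $C^{\rm out}$ does not contain $0$.*
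- *(b) Suppose $\sqrt{m_n}(C^0-C^*)$ converges in law to $\xi$, where $m_n\to\infty$ and $m_n/n\to0$. Then $\sqrt{m_n}(C^{\rm out}-C^*)$ converges in law to $M\xi$.*

In (a), the output is therefore not a critical point even in the generalized sense of [2]. By (b), a start computed from a small subsample passes its rate on to the final answer, unless $M\xi=0$.

There is a simple remedy, namely the assignment rule that other Lloyd-type methods already use.

**Proposition 1.** *Under Assumption 1(i)–(ii), replace both label moves by the move "set $\ell(x)=v_C(x)$, then clean". There is $\varepsilon>0$ such that $C^{\rm out}=\hat C_n+o_P(n^{-1/2})$, uniformly over $|C^0-C^*|\le\varepsilon$.*

## 4 Which proximal maps forget the start

By (2), $M\ne0$ exactly when the faces carry positive $q\,d\sigma$-mass of points with $0<w(r(x))<1$. Whether this can happen depends only on the proximal map.

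**Theorem 2.** *Let $p\ge2$.*

- *(a) If $P$ is hard thresholding, then $M=0$ whenever Assumption 1 holds.*
- *(b) Let $P$ be any other proximal map. Let $k=2$ and $\mu=\frac12N(-\Delta e,I)+\frac12N(\Delta e,I)$, with $|e|=1$. For all small $\Delta>0$, Assumption 1 holds, including (iii), with $C^*=(-be,be)$ for some $b>0$. For every unit vector $u\perp e$, the vector $(-u,u)$ is an eigenvector of $M$ with eigenvalue*
$$\frac\beta{\alpha+\beta}=1-O(\Delta^2),$$
*where*
$$\alpha=\Delta\int w(r(x))(x\cdot u)^2\tanh(\Delta|x\cdot e|)\,d\mu,\qquad \beta=2\int_{e^\perp\cap\{r>\tau\}}w(r(x))(x\cdot u)^2q\,d\sigma .$$

Thus the supremum, over distributions, of the spectral radius of $M$ is $0$ for hard thresholding and $1$ for every other map. The latter include the Huber, SCAD and Tukey maps. In (b), almost all of a small initial error in the direction of the split survives, even if every k-means subproblem is solved exactly.

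## 5 Arbitrary starting points

We now let $k=2$ and $\nu=\mu$, and allow any start with distinct centers. Call a run *regular* if:

- it cleans infinitely often, and averages or solves infinitely often;
- at each label move, the centers used for relabeling are distinct and their bisector contains neither anchor.

In the order of [1], these centers are the anchors, so the second condition only asks that they be distinct.

**Theorem 3.** *Let $k=2$ and $p\ge3$. Let $\mu$ have a positive density and a finite mean, and let $\psi$ be bounded. Suppose the centers of a regular run converge to a pair $C^\infty$ of distinct points whose bisector differs from that of $C^0$.*

- *(a) The labels converge almost everywhere, and in the limit a set of positive probability is assigned to the farther center.*
- *(b) If $\psi$ is also nondecreasing, as for Huber's loss, then $\nabla R(C^\infty)\ne0$. Moving the two centers apart along their axis strictly lowers the risk.*

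For example, setting all outlier vectors to zero and solving first makes $C^0$ an ordinary 2-means solution. Under the hypotheses of (b), any stationary pair of distinct centers that a regular run then reaches has exactly the ordinary 2-means partition.

## 6 Conclusions

With two or more clusters, guarantees for the minimizer of (RKM) do not automatically apply to the output of coordinate descent. Near a nondegenerate minimizer, the discrepancy is described by $M$, which is large when the partly shrunk portion of the boundaries outweighs the curvature of the risk. Proposition 1 removes it at no extra cost per iteration.

The favorable statement for hard thresholding is local and of first order only. Theorem 3 concerns population runs with two clusters, and we do not know its analogue for finite samples or larger $k$.

## A Appendix

The letter $K$ denotes constants that do not depend on $n$, $\varepsilon$, $\eta$ or the run. Statements about all runs are understood in outer probability.

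### A.1 Proof of Lemma 1

*Proof.* Let $d=\min_{l\ne m}|c_l^*-c_m^*|$ and $\varepsilon_0=\min\{1,d/8\}$. Suppose $x$ has so far kept its initial label $l$, and let $a$ be its anchor. Then $y=(1-w)a+wx$, with $w=w(|x-a|)$. As $D^C_{lm}$ is affine, for $m\ne l$ and $|C-C^*|\le\varepsilon$ we have
$$D^C_{lm}(y)=(1-w)D^C_{lm}(a)+wD^C_{lm}(x),\qquad D^C_{lm}(a)\ge(d-2\varepsilon)^2-4\varepsilon^2\ge d^2/2.\tag{3}$$

(a) If $x\notin S_\varepsilon$ and $l=v_{C^*}(x)$, then $D^C_{lm}(x)>0$ for every such $C$ and $m$. So $l$ is the initial label, and by (3) it is kept.

(b) Take $\varepsilon\le\eta/2$. Then $\tau+\eta/2\le|x-a|\le1/\eta+|C^*|+1$. Monotonicity of $P$ gives
$$1-w=P(|x-a|)/|x-a|\ge\theta_\eta$$
for some $\theta_\eta>0$. Since $D^{C^0}_{lm}(x)\ge0$, equation (3) gives
$$D^C_{lm}(y)\ge\theta_\eta d^2/2-2K_0\varepsilon(1+1/\eta).$$
This is positive for small $\varepsilon$, so the label is kept.

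(c) Take $\varepsilon\le\eta/3$ and argue by induction. As long as $y=x$, the label of $x$ is that of its nearest center at some earlier or current time. That center is now within $r(x)+3\varepsilon<\tau$ of $x$. The next cleaning therefore returns $y=x$. ∎

### A.2 Proof of Theorem 1

Put $U=\{r>\tau\}$ and
$$T_\nu(C,C')=\Big(\int_{U\cap\{v_{C'}=l\}}\Psi(x-c_l)\,d\nu\Big)_{l\le k},\qquad N_\nu(A)=\int_A(1+|x|)\,d\nu .$$
We first need two population estimates.

**Lemma 2.**

- *(a) $N_\mu(S_\varepsilon)=O(\varepsilon)$, and $\lim_{\eta\to0}\limsup_{\varepsilon\to0}N_\mu(S_\varepsilon\cap E_\eta)/\varepsilon=0$.*
- *(b) $T_\mu(C,C')-T_\mu(C,C^*)=B(C'-C^*)+o(|C'-C^*|)$ as $C,C'\to C^*$.*

*Proof.* Fix $l\ne m$. Let $\Pi_{lm}$ be the bisector of $c_l^*$ and $c_m^*$, let $d_{lm}$ be their distance, and let $e_{lm}$ be the unit vector from $c_l^*$ to $c_m^*$. Substitute $x=z+\varepsilon s\,e_{lm}$ with $z\in\Pi_{lm}$. Then $dx=\varepsilon\,ds\,d\sigma(z)$ and $D^{C^*}_{lm}(x)=-2\varepsilon d_{lm}s$.

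For small $\varepsilon$, on the part of $S_\varepsilon$ belonging to this pair, $(1+|x|)q(x)$ is bounded by the integrable function
$$K(1+|z|)^{-p-2}\,1\{|s|\le K(1+|z|)\}.\tag{4}$$
This proves the first claim of (a). The closed sets $E_\eta$ decrease to $\{r=\tau\}$. That set lies in finitely many spheres, so it meets $\Pi_{lm}$ in a $\sigma$-null set, because $p\ge2$. The reverse Fatou lemma gives the second claim.

For (b), it suffices to consider sequences $C\to C^*$ and $C'=C^*+\varepsilon(h+o(1))$, with $|h|=1$ and $\varepsilon\to0$. The inner product of the left side with $g\in\mathbb R^{kp}$ is
$$\sum_{l\ne m}\int_U1\{v_{C'}=l,\ v_{C^*}=m\}\,\big[g_l\cdot\Psi(x-c_l)-g_m\cdot\Psi(x-c_m)\big]\,q\,dx .$$
Each integrand is supported in the corresponding part of $S_\varepsilon$, so (4) dominates it.

Almost every $z\in\Pi_{lm}$ lies on no $\Pi_{lj}$ with $j\ne l,m$, has $r(z)\ne\tau$, and is a continuity point of $\Psi(\cdot-c_l^*)$ and $\Psi(\cdot-c_m^*)$. If such a $z$ is outside $F_{lm}$, the indicator is eventually zero. If $z\in F_{lm}$, then
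$$D^{C'}_{lm}(x)=2\varepsilon\big(L_{lm}(z;h)-d_{lm}s\big)+o(\varepsilon),$$
so for almost every $s$ the indicator tends to $1\{0<s<L_{lm}(z;h)/d_{lm}\}$. Divided by $\varepsilon$, the $(l,m)$ term therefore tends to
$$d_{lm}^{-1}\int_{F_{lm}\cap U}w(r(z))\,L_{lm}(z;h)_+\,L_{lm}(z;g)\,q\,d\sigma .$$
Since $L_{ml}=-L_{lm}$, these limits sum to $g^\top Bh$. ∎

*Proof of Theorem 1.* There are three steps. Write $h=C-C^*$ and $h^0=C^0-C^*$.

**1. Expansion of the empirical risk.** Consider the functions $1\{v_{C'}=l\}\Psi(x-c_l)$, with and without the factor $1_U$, for $C,C'$ within distance $1$ of $C^*$. Their coordinates are sums of products of members of VC-subgraph classes and the fixed function $1_U$. The classes involved are indicators of polyhedra, the coordinates of $x-c$ and of $(x-c)/|x-c|$, and the monotone transforms $P(|x-c|)$. The envelope $K(1+|x|)$ is square integrable. Hence these functions form a Donsker class [10, Sections 2.5, 2.6 and 2.10]. By dominated convergence, they are $L^2(\mu)$-continuous in $(C,C')$ at $(C^*,C^*)$.

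Let $\omega_n(\varepsilon)$ be the supremum of $|(\mu_n-\mu)(F-F^*)|$, where $F$ has parameters within $\varepsilon$ of $C^*$ and $F^*$ is the corresponding function at $(C^*,C^*)$. Asymptotic equicontinuity gives
$$\omega_n(1)=O_P(n^{-1/2}),\qquad\omega_n(\varepsilon_n)=o_P(n^{-1/2})\quad\text{if }\varepsilon_n\to0\text{ in probability}.\tag{5}$$
The sets $S_\varepsilon$ are nested and decrease to a null set. So, for fixed $\eta$, (5) also holds for
$$\omega_n^\eta(\varepsilon)=\sup_{\varepsilon'\le\varepsilon}|(N_{\mu_n}-N_\mu)(S_{\varepsilon'}\cap E_\eta)|.$$

For each $x$, the function $\min_l\phi(|x-c_l|)$ is absolutely continuous along any segment in the variable $C$. Its derivative in the direction $h$ of the segment is almost everywhere $-h_l\cdot\Psi(x-c_l)$, with $l=v_C(x)$. In particular $\nabla R(C)=-G(C,v_C)$ when the centers are distinct. Thus $Z_n=G_n(C^*,v_{C^*})$ has mean zero and is $O_P(n^{-1/2})$, and
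$$G_n(C,v_C)=Z_n-Hh+o(|h|)+O(\omega_n(|h|)),\tag{6}$$
where the $o(|h|)$ term is deterministic. Integrating along the segment from $C^*$ to $C$ gives
$$R_n(C)-R_n(C^*)=-Z_n\cdot h+\tfrac12h^\top Hh+o(|h|^2)+O(|h|\,\omega_n(|h|)).\tag{7}$$

Put $\xi_n=|Z_n|+\omega_n(1)$ and $\delta=|h^0|+\xi_n$. By (7), there are $\rho\in(0,\varepsilon_0]$ and $K_1\ge1$ such that
$$|h|,|h^0|\le\rho\ \text{ and }\ R_n(C)\le R_n(C^0)\quad\Longrightarrow\quad|h|\le K_1\delta.\tag{8}$$
Define $\hat C_n$ using the ball of radius $\rho$. Taking $C^0=C^*$ in (8) shows that $\hat C_n-C^*=O_P(n^{-1/2})$. Comparing (7) at $\hat C_n$ and at $C^*+H^{-1}Z_n$ then gives
$$\hat C_n-C^*=H^{-1}Z_n+o_P(n^{-1/2}).\tag{9}$$

**2. Confinement.** We claim that for some $\varepsilon_1\in(0,\rho]$, with probability tending to one, every run with $K_1\delta\le\varepsilon_1$ stays within $K_1\delta$ of $C^*$ forever. By (1), (8) and induction, it suffices to show that a run which has stayed within $\varepsilon_1$ cannot leave the ball of radius $\rho$ in one move.

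Consider an averaging move, and let $a_l$ be the anchors. By Lemma 1(a) and the bound $|y(x)|\le K(1+|x|)$,
$$\mu_n(\ell=l)\,(c_l^{\rm new}-a_l)=\int_{\{v_{C^*}=l\}}\Psi(x-a_l)\,d\mu_n+O\big(N_{\mu_n}(S_{\varepsilon_1})\big).$$
The integral is within $\xi_n$ of its population version, which is continuous in $a_l$ and vanishes at $c_l^*$. The last term is $O(\varepsilon_1)+o_P(1)$. Moreover,
$$\mu_n(\ell=l)\ge\mu(v_{C^*}=l)-O(\varepsilon_1)-o_P(1).$$
Here $\mu(v_{C^*}=l)>0$, since otherwise moving $c_l^*$ could not increase $R$. So for small $\varepsilon_1$ the new centers are within $\rho$ of $C^*$.

Consider a solving move. Compactify $\mathbb R^p$ by a point at infinity, at which the loss is $\sup\phi$. A configuration with an infinite center has risk greater than $R(C^*)$. Otherwise, moving such centers to arbitrary finite positions would give infinitely many minimizers. Thus $R>R(C^*)$ on the compact set $\mathcal K$ of configurations at distance at least $\rho$ from every renumbering of $C^*$.

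The risks with truncated loss $\min\{\phi,j\}$ are continuous and increase to $R$ as $j\to\infty$. By compactness, one of them exceeds $R(C^*)$ by a positive margin throughout $\mathcal K$. It obeys a uniform law of large numbers, because its integrand is bounded and continuous in a compact parameter. For small $\varepsilon_1$ it follows that $\inf_{\mathcal K}R_n>R_n(C^0)$ with probability tending to one. By (1), the new centers are within $\rho$ of a renumbering of $C^*$. As $\rho\le d/8$, our numbering rule places them within $\rho$ of $C^*$ itself.

**3. The equation satisfied by an output.** Let $(C,\ell)$ be an output and put $\varepsilon=K_1\delta$. Suppose $\varepsilon\le\min\{\varepsilon_1,\varepsilon_\eta\}$. By Lemma 1, outside $S_\varepsilon\cap E_\eta$ we have $\ell=v_{C^0}$ on $U$ and $\ell=v_C$ off $U$. Hence
$$G_n(C,\ell)=G_n(C,v_C)+T_{\mu_n}(C,C^0)-T_{\mu_n}(C,C)+O\big(N_{\mu_n}(S_\varepsilon\cap E_\eta)\big).$$
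By Lemma 2(b),
$$T_{\mu_n}(C,C^0)-T_{\mu_n}(C,C)=B(h^0-h)+o(\varepsilon)+O(\omega_n(\varepsilon)).$$
Given $\kappa>0$, choose $\eta$ small using Lemma 2(a), and insert (6). Whenever $\delta$ is below a threshold depending on $\kappa$, we obtain
$$|(H+B)h-Z_n-Bh^0|\le\kappa\delta+K\omega_n(K_1\delta)+K\omega_n^\eta(K_1\delta)+\zeta_n.\tag{10}$$
Finally,
$$(H+B)^{-1}(Z_n+Bh^0)=H^{-1}Z_n+M(h^0-H^{-1}Z_n).$$
Part (a) follows from (9), (10) and the first half of (5), after rescaling $\kappa$. Part (b) follows from the second half of (5), since $\kappa$ is arbitrary and $\xi_n$ does not depend on it. ∎

### A.3 Proof of Corollary 1

*Proof.* Apply Theorem 1(a) with $\kappa=|Mh|/(4|h|)$. With probability tending to one,
$$s|Mh|/2\le|C^{\rm out}-C^*|\le2s|Mh| .$$
For almost every $C$ we have $\nabla R_n(C)=-G_n(C,v_C)$. By (6), if $s$ is small, then with probability tending to one
$$\nabla R_n(C)\cdot(C^{\rm out}-C^*)\ge s^2|Mh|^2/K$$
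for almost every $C$ near $C^{\rm out}$. This inequality passes to limits and convex combinations of gradients, which proves (a). Part (b) follows from Theorem 1(b) and (9). ∎

### A.4 Proof of Proposition 1

*Proof.* The new move minimizes $Q$ jointly over $(\ell,y)$, so (1) still holds. Lemma 1(a) is immediate for the new move, so Step 2 of Section A.2 applies. At an output, $|G_n(C,v_C)|\le\zeta_n$. For small $\varepsilon$, (6) first gives $h=O_P(n^{-1/2})$. With (5), it then gives $h=H^{-1}Z_n+o_P(n^{-1/2})$. Now use (9). ∎

### A.5 Proof of Theorem 2

*Proof.* For hard thresholding, $w=0$ on $(\tau,\infty)$, so $B=0$. This proves (a).

For (b), let $\lambda\le\infty$ be the essential supremum of the set $\{r:\psi(r)>0\}$. Then $\lambda>\tau$. Otherwise $P(r)=r$ for almost every $r>\tau$, and hence for every $r>\tau$ by monotonicity, which is hard thresholding.

Write $C=(z-b\theta,z+b\theta)$ with $|\theta|=1$ and $b>0$. If $q_\Delta$ is the mixture density, the risk is
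$$R_\Delta(z,b,\theta)=\sum_\pm\int_{-b}^\infty\int_{\theta^\perp}\phi\big(\sqrt{s^2+|y|^2}\big)\,q_\Delta\big(z\pm(s+b)\theta+y\big)\,dy\,ds .$$
After a rotation of coordinates, the parameters enter only through $q_\Delta$ and the limit $-b$. The inner integral is $C^1$ in $s$, because $p\ge2$ and $\psi$ has only countably many discontinuities. So $R_\Delta$ is $C^2$, with derivatives jointly continuous in $\Delta$ and the parameters.

**1. The case $\Delta=0$.** A noncentral chi-square variable is strictly stochastically larger than a central one. Hence removing a nonzero component of $z$ orthogonal to $\theta$ strictly lowers $R_0$. So a minimizer has $z=m\theta$ for some real $m$.

Let $\gamma$ be the standard normal density and $Y\sim N(0,I_{p-1})$. Put
$$\tilde\psi(s)=s\,\mathbb E\,w\big(\sqrt{s^2+|Y|^2}\big),\qquad J(b,c)=\int_{-b}^\infty\tilde\psi(s)e^{-s^2/2-cs}\,ds .$$
The function $\tilde\psi$ is continuous, odd, nonnegative for $s>0$, and not identically zero. Therefore $J_c<0$ and $J_b\le0$.

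The derivatives of $R_0$ with respect to the first and second center, along $\theta$, are
$$\gamma(b-m)J(b,b-m)\qquad\text{and}\qquad-\gamma(b+m)J(b,b+m).$$
They both vanish only if $m=0$ and $b$ is the unique root $b_0$ of $J(b,b)=0$. At that point,
$$\partial_m^2R_0=-2\gamma(b_0)J_c>0,\qquad\partial_b^2R_0=-2\gamma(b_0)(J_b+J_c)>0 .$$
By Gaussian integration by parts, the second derivative in $z$ along a unit vector $u\perp\theta$ is $\mathbb E[w(r(X))(X\cdot u)^2]>0$. Here $X\sim N(0,I)$ and $r$ is the distance to the nearer center. Mixed derivatives vanish by reflection symmetry. Thus the Hessian in $(z,b)$ is positive definite at $(0,b_0)$.

Also $b_0<\lambda$. Otherwise $\tilde\psi$ vanishes outside $[-b_0,b_0]$, and
$$J(b_0,b_0)=-2\int_0^\infty\tilde\psi(s)e^{-s^2/2}\sinh(b_0s)\,ds<0 .$$

**2. Uniqueness for small $\Delta>0$.** On the compactification used in Section A.2, the risk is lower semicontinuous in $(\Delta,C)$, and it is continuous at finite $C$. So minimizers exist, and their limit points as $\Delta\to0$ minimize $R_0$. No minimizer has infinite or coincident centers, since adding a new center strictly lowers the risk.

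By Step 1, for small $\Delta$ every minimizer therefore has $(z,b)$ in a fixed ball around $(0,b_0)$, on which $R_\Delta(\cdot,\cdot,\theta)$ has positive definite Hessian for all $\theta$. As $R_\Delta$ is even in $z$, we get $z=0$.

The function $F_\theta(x)=\phi\big((|x|^2+b^2-2b|x\cdot\theta|)^{1/2}\big)$ is the loss of the centers $\pm b\theta$. Also $q_\Delta=e^{-\Delta^2/2}\cosh(\Delta x\cdot e)\,q_0$. The reflection exchanging $\theta$ and $e$ gives
$$R_\Delta(0,b,\theta)-R_\Delta(0,b,e)=\tfrac12e^{-\Delta^2/2}\int(F_\theta-F_e)\big(\cosh(\Delta x\cdot e)-\cosh(\Delta x\cdot\theta)\big)q_0\,dx .$$
The integrand is nonnegative, and it is positive near $x=be$ unless $\theta=\pm e$. So the minimizer is $(-be,be)$. By strict convexity $b$ is unique, and $b\to b_0$ as $\Delta\to0$.

**3. The matrices $H$ and $B$.** Both are invariant under the orthogonal maps fixing $e$, and under $(h_1,h_2)\mapsto(-h_2,-h_1)$. Consider the four subspaces
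$$\mathbb R(e,e),\qquad\mathbb R(-e,e),\qquad\{(u,u):u\perp e\},\qquad\{(-u,u):u\perp e\}.$$
They are irreducible and pairwise inequivalent under these symmetries, so $H$ and $B$ act on each as scalars. By Step 2, $H$ is positive on the first three.

For the fourth, let $h=(-u,u)$ with $|u|=1$, and let $\mathcal L=(x\cdot e)\partial_u-(x\cdot u)\partial_e$. Rotating the centers is equivalent to rotating the density in the opposite direction. Differentiating twice and integrating by parts gives
$$b^2h^\top Hh=\int F_e\,\mathcal L^2q_\Delta=-\int(\mathcal LF_e)(\mathcal Lq_\Delta).$$
Almost everywhere,
$$\mathcal LF_e=b\,w(r(x))\,(x\cdot u)\operatorname{sign}(x\cdot e),\qquad\mathcal Lq_\Delta=-\Delta(x\cdot u)\tanh(\Delta x\cdot e)\,q_\Delta .$$
Hence $h^\top Hh=\alpha/b>0$, and Assumption 1 holds.

On the face $e^\perp$ we have $L_{12}(x;h)=-2x\cdot u$, so $h^\top Bh=\beta/b$. The eigenvalue of $M$ is therefore $\beta/(\alpha+\beta)$.

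Since $\tanh s\le s$ for $s\ge0$, we have $\alpha=O(\Delta^2)$. By dominated convergence, $\beta$ tends to its value at $\Delta=0$ and $b=b_0$. That value is positive, because $r$ ranges over $[b_0,\infty)$ on the face and $\lambda>\max\{b_0,\tau\}$. ∎

### A.6 Proof of Theorem 3

*Proof.* Write $D^t=D^{C^t}_{12}$, and let $n_t=2(c_1^t-c_2^t)$ be its gradient. Let $\Pi^0$ and $\Pi^\infty$ be the initial and limiting bisectors, and put $d=|c_1^\infty-c_2^\infty|$. At a label move at time $t$, a point $x$ with anchor $a$ is labeled according to the sign of
$$\Gamma_{t,a}(x)=D^t(a)+w(|x-a|)\,n_t\cdot(x-a).\tag{11}$$
Regularity says that $D^t(a)\ne0$.

**1. The labels converge.** Let $\Gamma_l$ be the function (11) with $t=\infty$ and $a=c_l^\infty$. On each sphere centered at $c_l^\infty$ it is a nonzero constant or a nonconstant affine function. So for almost every $x$, both $\Gamma_l(x)$ are nonzero and $w$ is continuous at both distances $|x-c_l^\infty|$.

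For such an $x$, every sufficiently late label move sends the anchor index $l$ to a fixed label $\pi(l)$. By the identity in (3), $\pi(l)\ne l$ forces $x$ to be strictly nearer to the other limiting center. So $\pi$ does not exchange $1$ and $2$, and hence $\pi\circ\pi=\pi$. It follows that $\ell^t(x)$ is eventually a constant $\ell^\infty(x)$, and that
$$y^t(x)\to c^\infty_{\ell^\infty(x)}+\Psi\big(x-c^\infty_{\ell^\infty(x)}\big).$$
After each averaging or solving move, $\int_{\{\ell^t=l\}}(y^t-c_l^t)\,d\mu=0$. The cleaned points are uniformly bounded, so
$$G(C^\infty,\ell^\infty)=0.\tag{12}$$

**2. Distant points near $\Pi^\infty$ freeze at a common time.** Let $\bar\psi=\sup\psi$. The second term of (11) has absolute value at most
$$\bar\psi\,|n_t-n_\infty|+\bar\psi\,\frac{|n_\infty\cdot(x-a)|}{|x-a|}.$$
The first term of (11) tends to $d^2$ for the first anchor and to $-d^2$ for the second. Hence there are a cleaning time $T$ and a radius $\rho$ such that, after time $T$, no label changes in
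$$\Sigma=\{x:\operatorname{dist}(x,\Pi^\infty)\le1,\ |x|\ge\rho\}.$$

**3. Earlier moves cannot draw the hyperplane $\Pi^\infty$.** Only finitely many functions (11) are used before time $T$. We claim that each is continuous and nonzero at almost every sufficiently distant $z\in\Pi^\infty$. Continuity fails only on countably many spheres. For the zeros there are two cases.

- If $n_t$ is normal to $\Pi^\infty$, then $n_t\cdot(z-a)$ is constant on $\Pi^\infty$. As $w(r)\le\bar\psi/r$, we get $\Gamma_{t,a}(z)\to D^t(a)\ne0$ when $|z|\to\infty$.
- Otherwise, slice $\Pi^\infty$ into spheres around the projection of $a$. They have dimension $p-2\ge1$, and $w(|z-a|)$ is constant on each. On each sphere, $\Gamma_{t,a}$ is therefore a nonzero constant or a nonconstant affine function. Its zero set is null.

Since $\Pi^0\ne\Pi^\infty$, we can choose $z\in\Pi^\infty\setminus\Pi^0$, with $|z|>\rho+1$, at which all these functions are continuous and nonzero. On a small ball $V\subset\Sigma$ centered at $z$, the initial label and the signs of all these functions are constant. By induction, all points of $V$ share one label and one anchor at every time up to $T$. By Step 2, $\ell^\infty$ is constant on $V$. So one half of $V$ is assigned to the farther center, which proves (a).

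**4. A descent direction.** Let $e$ be the unit vector from $c_1^\infty$ to $c_2^\infty$, and put
$$\chi(x)=e\cdot\big[\Psi(x-c_1^\infty)+\Psi(x-c_2^\infty)\big].$$
Write $x=\frac12(c_1^\infty+c_2^\infty)+se+x'$ with $x'\perp e$. For $x'\ne0$, the function
$$g(s)=\psi\big(\sqrt{s^2+|x'|^2}\big)\,\frac{s}{\sqrt{s^2+|x'|^2}}$$
is odd and strictly increasing, because $\psi$ is nondecreasing and positive on $(0,\infty)$. Hence $\chi(x)=g(d/2+s)-g(d/2-s)$ has the sign of $s$ almost everywhere.

With $v=v_{C^\infty}$, equation (12) and the identity $\nabla R(C^\infty)=-G(C^\infty,v)$ give
$$\nabla R(C^\infty)\cdot(-e,e)=-\int\big(1\{v=2\}-1\{\ell^\infty=2\}\big)\chi\,d\mu=-\int_{\{\ell^\infty\ne v\}}|\chi|\,d\mu .$$
By (a) this is strictly negative, which proves (b). ∎
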